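# Exponential lower bounds for autoregressive neural networks whose first layer is fixed by the Hamiltonian

Claude

*Autonomous unpublished manuscript*

**Abstract.** Biazzo's H₂ARNN represents the Boltzmann distribution of $N$ pairwise interacting spins exactly. Its first layer is fixed by the couplings and feeds a log-sum-exp layer of width up to $2^{N-1}$. This work studies how far the hidden part can be reduced, in the worst case, when the first layer is kept. Width $2^{(N-1)/2}$ always suffices for an exact representation. For some rank-one Hamiltonians, width $2^{N/2-O(\sqrt N)}$ is needed just to keep the total variation distance away from one. For other rank-one Hamiltonians, a single layer with free weights has Kullback–Leibler divergence at most $2^{-N}$, while every ReLU network of polynomial size and depth $o(N/\log N)$ placed behind the fixed layer has divergence at least $(1-\delta)N\ln2$, for any prescribed $\delta>0$. Both families have exponentially large couplings. A third family shows that the log-sum-exp layer needs exponential width even for polynomially bounded couplings. These lower bounds hold for every order of the spins and for arbitrary real weights, and use no complexity assumption.

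## I. Introduction

Autoregressive neural networks (ARNNs) provide independent samples and variational free energy bounds for spin systems [1]. Biazzo [2] derived an exact architecture for pairwise Hamiltonians, the H₂ARNN. Its first layer computes the fields that the generated spins exert on the remaining ones, and its second layer is exponentially wide. He proposed to keep the first layer and replace the second by a network of polynomial size, noting that the accuracy would depend on the problem. This was done for two mean-field models in [2], and for sparse systems in the TwoBo architecture [3]. The fields determine the exact conditional probabilities, so fixing the first layer loses no relevant information. I ask what it costs in network size.

Known limitations of ARNNs do not answer this question. Some rely on complexity assumptions [4] or on conjectured hard phases of inference [5]. Recent unconditional results bound the memory of the network: the dimension of its hidden state, under precision or Lipschitz assumptions [6], or the number of recent spins it must read [7]. These bounds are at most linear in $N$. The closest idea comes from parameter estimation, where reducing data to sufficient statistics can make an easy problem computationally hard [8].

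Three results are derived here, each valid for every order of the spins.

1. The optimal worst-case width of the H₂ARNN is $2^{N/2+o(N)}$, both for exact representation and for any fixed total variation error below one.
2. Fixing the first layer can turn a distribution that one free layer represents almost exactly into one for which deep networks are hardly better than a single configuration. This covers ReLU networks of polynomial size and depth $o(N/\log N)$.
3. The H₂ARNN needs width $2^{\Omega(N)}$ for some Hamiltonians with polynomially bounded couplings at $\beta=1$.

The examples are dense models related to number partitioning [9]. In the first two, the coupling matrix has rank one up to its diagonal, as in the Curie–Weiss model, but its entries are exponentially large. Equivalently, the couplings are bounded and the temperature is exponentially low.

I first define the architectures and then analyze the three models. Section IV compares the consequences for specific networks. The Supplementary Information (SI) contains the proof of the third result.

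## II. Autoregressive architectures with the Hamiltonian first layer

Let $P\propto e^{-\beta H}$, where $H=-\sum_{j<l}J_{jl}x_jx_l-\sum_jh_jx_j$ and $x_j=\pm1$. An ARNN $Q$ consists of an order of the spins and conditionals $q_i=Q(x_i=1\mid\mathbf x_{<i})$, with the spins relabelled in that order. Its variational free energy exceeds the true one by $\mathrm{KL}(Q\|P)/\beta$. The total variation distance is written $\mathrm{TV}$.

### A. The single variable conditional probability

The first layer of [2] computes
$$\xi_{il}=\sum_{j<i}J_{jl}x_j,\qquad l\ge i.$$
I call $Q$ a *field ARNN* if each $q_i$ is a function of $\boldsymbol\xi_i=(\xi_{il})_{l\ge i}$. The order and the functions may depend arbitrarily on $H$ and $\beta$. An *H₂ARNN of width $K$* is a field ARNN with
$$q_i=\sigma\big(g_i+\ln\rho_i^+-\ln\rho_i^-\big),\qquad \rho_i^\pm=\sum_{c=1}^{K}e^{\,b_{ic}^\pm+\mathbf w_{ic}^\pm\cdot\boldsymbol\xi_i}.\tag{1}$$
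Here $\sigma$ is the sigmoid, the skip connection $g_i$ is affine in $\boldsymbol\xi_i$, and all parameters are arbitrary reals. The exact network of [2] has $2^{N-i}$ terms at step $i$.

That network can be narrowed by interpolation. Let $\boldsymbol\xi^1,\boldsymbol\xi^2,\dots$ be the distinct values of $\boldsymbol\xi_i$; there are at most $2^{i-1}$. As $A\to\infty$, the matrix $(e^{-A|\boldsymbol\xi^c-\boldsymbol\xi^{c'}|^2})$ tends to the identity. For large $A$ there are therefore positive coefficients with
$$\sum_c\alpha_c^\pm e^{-A|\boldsymbol\xi-\boldsymbol\xi^c|^2}=\rho_i^\pm(\boldsymbol\xi)$$
at all these values. The common factor $e^{-A|\boldsymbol\xi|^2}$ cancels in Eq. (1), leaving affine exponents. Taking the smaller representation at each step, in the spirit of meet-in-the-middle algorithms [10], gives the following.

**Proposition.** *For every pairwise Hamiltonian, every $\beta$ and every order, $P$ is exactly an H₂ARNN of width at most $\max_i\min(2^{i-1},2^{N-i})\le2^{(N-1)/2}$.*

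### B. The running sum

Write $z_j=(1+x_j)/2$. All the models below have the form
$$H=2N\Big|\sum_ja_jz_j-t\Big|^2,\qquad a_j,t\in\mathbb Z^m,\qquad\beta\ge1,\tag{2}$$
with a nonempty set $\mathcal G$ of zero-energy states. If $U$ is uniform on $\mathcal G$, then
$$\mathrm{TV}(U,P)=P(\mathcal G^c)\le3^{-N},\qquad\mathrm{KL}(U\|P)\le3^{-N},\tag{3}$$
because the excited states have total weight at most $2^Ne^{-2N}$.

The couplings are $J_{jl}=-N\,a_j\cdot a_l$. Hence $\boldsymbol\xi_i$ is an affine function of the *running sum* $s_i=\sum_{j<i}a_jz_j$, and I regard $q_i$ as a function of $s_i\in\mathbb R^m$.

Let $p_i(s)$ be the probability that the network, started at step $i$ from the running sum $s$, ends with total $t$. Grouping the states of $\mathcal G$ by $s_i$ gives
$$1-\mathrm{TV}(Q,U)\le\sum_s\min\{U(s_i=s),\,Q(s_i=s)p_i(s)\}\le\Big[\sum_sU(s_i=s)\,p_i(s)\Big]^{1/2}.\tag{4}$$
The last step uses $\min(u,v)\le\sqrt{uv}$ and Cauchy–Schwarz.

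Ancestral sampling draws independent uniform *thresholds* $u_i\in(0,1)$ and sets $z_i=\mathbf 1[q_i(s_i)>u_i]$. When $m=1$, I say that $Q$ has *at most $M$ pieces* if, for every $i$ and $u\in(0,1)$, the line can be partitioned into at most $M$ intervals on which $\mathbf 1[q_i>u]$ is constant. Single points count as intervals. Section IV bounds $M$ for common architectures.

Finally, call $v\in\{0,\pm1\}^N$ *$\omega$-sparse* if it is nonzero and has at most $\omega N$ nonzero entries. There are at most $2^{f(\omega)N}$ such vectors, where $f(\omega)=\omega\log_2(2e/\omega)$ tends to zero with $\omega$.

## III. Models

### A. The random subset-sum model

Take $m=1$, $n=\lfloor N/2\rfloor$, $d=\lceil2\sqrt N\rceil$ and $R=2^{n+d}$. Draw the $a_j$ independently and uniformly from $\{1,\dots,R\}$, and let $t$ be a most frequent value of $a\cdot z$.

**Theorem 1.** *With probability $1-o(1)$ the following holds for every $\beta\ge1$ and every order. Each field ARNN with at most $2^{N/2-21\sqrt N}$ pieces has $\mathrm{TV}(Q,P)\ge1-o(1)$, where $o(1)$ depends only on $N$.*

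*Proof.* With probability $1-o(1)$ the numbers have the following property.

(S) For every set $I$ of $k\le n$ indices, any interval of length $2^{n-k}$ contains $\sum_{j\in I}a_jz_j$ for at most $2^d$ vectors $z\in\{0,1\}^I$.

Indeed, an affine subspace of dimension $d$ contains at most $2^d$ vertices of the cube, since some $d$ coordinates determine its points [11]. A violation of (S) thus gives affinely independent $z^0,\dots,z^d$ with $|a\cdot(z^e-z^0)|\le2^{n-k}$ for all $e$.

For a fixed such tuple, choose $d$ coordinates on which the differences form an invertible matrix, and condition on the other $a_j$. The chosen $a_j$ map injectively to the $d$ integers $a\cdot(z^e-z^0)$. The event therefore has probability at most $(3\cdot2^{n-k}/R)^d=(3\cdot2^{-k-d})^d$. There are at most $2^{k(d+1)}$ tuples for each $I$, so (S) fails with probability at most $2^{N+n}3^d2^{-d^2}=o(1)$.

Assume (S), fix any order and put $i=n+1$. Since $|\mathcal G|\ge2^N/(NR+1)\ge2^{n-d}/(2N)$, and a given $s$ has at most $2^d$ prefixes and $2^{d+1}$ completions,
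$$U(s_i=s)\le4N\,2^{3d-n}.\tag{5}$$

Let the network have at most $M$ pieces. Fix the thresholds and consider the next $\tau=6d$ outputs as functions of $s$. After $j$ steps the running sum is one of at most $2^j$ translates of $s$, so the following step adds at most $2^j(M-1)$ cuts. Hence $[0,NR]$ splits into at most $2^\tau M$ intervals on which these $\tau$ outputs are constant.

On such an interval $E$, the total $t$ can be reached from $s$ only if a fixed constant minus $s$ is a subset sum of the last $N-n-\tau\le n+1-\tau$ numbers. By (S), this holds for at most $(2^{1-\tau}|E|+1)2^d$ values of $s$, where $|E|$ is the length. Summing over the intervals and averaging over the thresholds,
$$\sum_{s=0}^{NR}p_i(s)\le2^d\big(2^{1-\tau}NR+2^\tau M\big).$$
Together with Eq. (5), this gives
$$\sum_sU(s_i=s)p_i(s)\le8N^22^{-d}+4NM\,2^{10d-n}=o(1).$$
Equations (3) and (4) complete the proof. ∎

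### B. The checksum model

The next model is easy for a network that sees the spins themselves.

**Theorem 2.** *For every $\delta\in(0,1)$ there is $c>0$ such that, for all large $N$, some Hamiltonian (2) with $m=1$ and $|a_j|\le2N^24^N$ has the following properties at every $\beta\ge1$.*

*(i) Some ARNN whose conditionals are sigmoids of affine functions of $\mathbf x_{<i}$ has $\mathrm{KL}(Q\|P)\le2^{-N}$.*

*(ii) For every order and every field ARNN with at most $2^{cN}$ pieces, there is a set $\mathcal F$ with $Q(\mathcal F)\ge1-2^{-cN}$ and $P(\mathcal F)\le2^{1-(1-\delta/2)N}$. Consequently*
$$\mathrm{KL}(Q\|P)\ge(1-\delta)N\ln2.$$

The constant $\ln2$ is optimal, since a point mass on a ground state of any Hamiltonian has divergence at most $N\ln2$.

*Construction.* Choose $\omega\in(0,1/2)$ with $f(\omega)\le\delta/10$ and put $\varepsilon=\delta\omega/24$. Choose $\lambda\in(0,\omega]$ with $f(\lambda)\le\varepsilon/2$ and put $c=\varepsilon\lambda/4$. Let
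$$b=\lceil\log_2N\rceil,\qquad r=\lfloor\delta N/(8b)\rfloor,\qquad n=N-2br\ge(1-\delta/4)N.$$
The variables are $n$ data bits $z_j$ and $r$ registers of $2b$ bits $y_{ke}$. Define the linear forms
$$\chi_k=\sum_{j=1}^nB_{kj}z_j-\sum_{e=0}^{2b-1}2^ey_{ke},\qquad k=1,\dots,r,$$
with $B_{kj}$ independent and uniform in $\{0,\dots,2^b-1\}$. The first sum is below $2^{2b}$, so each data vector has exactly one register content with $\chi=0$. Take $t=0$, and let $a$ be the coefficient vector of $\sum_k\gamma_k\chi_k$, with $\gamma_k$ independent and uniform in $\{1,\dots,4^N\}$.

Put $\Delta=4^N2^{-\varepsilon N}$. With probability $1-o(1)$:

- (a) for every $v\in\{0,\pm1\}^N$, $a\cdot v=0$ if and only if $\chi(v)=0$;
- (b) $a\cdot v\ne0$ for every $\omega$-sparse $v$;
- (c) $|a\cdot v|>\Delta$ for every $\lambda$-sparse $v$.

To see this, note that a nonzero $v$ with zero data part has $\chi(v)\neq0$, since distinct powers of two cannot cancel. Any other nonzero $v$ has $\chi(v)=0$ with probability at most $2^{-br}\le2^{-\delta N/9}$. Thus, with high probability, $\chi(v)\ne0$ for all $\omega$-sparse $v$. Given $\chi(v)\ne0$, the event $a\cdot v=0$ has probability at most $4^{-N}$, and $|a\cdot v|\le\Delta$ has probability at most $3\cdot2^{-\varepsilon N}$. Union bounds over $3^N$ and $2^{\varepsilon N/2}$ vectors give (a)–(c).

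Fix such an instance. By (a), $|\mathcal G|=2^n$. All running sums lie in $[-W,W]$, where $W=2N^34^N$.

*Proof of (i).* Generate the data bits uniformly, and then each register from its most significant bit. The correct value of $y_{ke}$ is one exactly when
$$\sum_jB_{kj}z_j-\sum_{e'>e}2^{e'}y_{ke'}-2^e+\tfrac12>0.$$
Use a large multiple of the left side as the argument of the sigmoid. As the multiple grows, $Q$ tends to $U$, and Eq. (3) gives the claim. ∎

Part (ii) rests on a count of trajectories. It is a quantitative, time-dependent relative of the fact that piecewise isometries have zero entropy [12].

**Lemma 1.** *Fix an order, a field ARNN with at most $M\le2^{cN}$ pieces, a step $i$ and all thresholds. As $s_i$ ranges over $[-W,W]$, the network produces at most $2^{2\varepsilon N}$ sequences $(z_i,\dots,z_N)$.*

*Proof.* Let $\ell=\lfloor\lambda N\rfloor$, and start from an interval of running sums of length at most $\Delta$. Suppose that after $j<\ell$ steps it has been split into subintervals on which the $j$ outputs are constant. Each subinterval has been translated by the sum selected by its outputs.

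These translates are pairwise disjoint. Equal outputs give equal shifts, and by (c) different outputs give shifts more than $\Delta$ apart. Each of the at most $M-1$ cuts of the next decision therefore splits at most one translate. After $\ell$ steps there are at most $1+\ell(M-1)\le NM$ subintervals.

Each translate again has length at most $\Delta$, so the argument can be repeated. At most $2/\lambda$ rounds reach the last spin. The number of sequences is thus at most
$$(2W/\Delta+1)(NM)^{2/\lambda}\le N^{O(1)}2^{3\varepsilon N/2}\le2^{2\varepsilon N}.\qquad∎$$

*Proof of (ii).* Each output sequence reaches the total $0$ from only one initial sum. Averaging Lemma 1 over the thresholds gives $\sum_sp_i(s)\le2^{2\varepsilon N}$. The set $\mathcal S_i=\{s:p_i(s)>2^{-\varepsilon N}\}$ therefore has at most $2^{3\varepsilon N}$ elements, and
$$Q(z\in\mathcal G,\ s_i\notin\mathcal S_i)\le2^{-\varepsilon N}.$$

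Split the order into $T\le2/\omega$ consecutive windows of at most $\omega N$ spins. Let $\mathcal E$ be the set of states in $\mathcal G$ with $s_i\in\mathcal S_i$ at the first site of every window. By (b), a state of $\mathcal G$ is determined by these $T$ running sums. Hence $|\mathcal E|\le2^{3\varepsilon NT}\le2^{\delta N/4}$.

For $\mathcal F=\mathcal E\cup\mathcal G^c$ we obtain
$$Q(\mathcal F)\ge1-T2^{-\varepsilon N},\qquad P(\mathcal F)\le2^{\delta N/4-n}+3^{-N}.$$
These imply the stated bounds on $\mathcal F$. Finally, the data processing inequality gives
$$\mathrm{KL}(Q\|P)\ge Q(\mathcal F)\ln\frac1{P(\mathcal F)}-\ln2\ge(1-\delta)N\ln2.\qquad∎\tag{6}$$

### C. The vector subset-sum model

If $m=1$ and the $a_j$ are polynomially bounded, there are polynomially many running sums, and the interpolation of Sec. II A has polynomial width. Large couplings can, however, be traded for higher rank.

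**Theorem 3.** *For every $\varepsilon\in(0,1)$ there are $C',c>0$ such that, for all large $N$, some Hamiltonian (2) with couplings and fields of absolute value at most $N^{C'}$ has the following property. For every $\beta\ge1$ and every order, each H₂ARNN of width at most $2^{cN}$ has $\mathrm{TV}(Q,P)\ge1-\varepsilon$.*

The proof, given in the SI, takes $m$ of order $N/\log N$. Convex cells replace the intervals of the previous models.

## IV. Results

The architectures can now be compared through their numbers of pieces when $m=1$.

- **H₂ARNN of width $K$.** The condition $q_i>u$ is a sign condition on a real linear combination of $2K$ exponentials in $s$. By Rolle's theorem and induction, such a function is identically zero or has at most $2K-1$ real zeros. Hence $M\le4K$.

- **Piecewise polynomial networks.** Let the argument of the final sigmoid be an affine output of $S$ units in $L$ hidden layers, with any skip connections. Suppose each activation has at most $p$ polynomial pieces of degree at most $d$, where $d\ge1$. I use the standard count [13]. On an open interval where the first $l$ layers are polynomials of degree at most $d^l$, the next layer adds at most $S(p-1)d^l$ breakpoints. Including the final threshold and the endpoints gives $M\le4(pS)^Ld^{L^2}$. For ReLU and sign activations, $M\le4(2S)^L$.

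- **Smooth networks.** Let the activations be $\sigma$, $\tanh$ or $\ln\sigma$, and let $S\ge N$ bound the number of units, with weights at most $2^S$ in absolute value. The SK$_{k\mathrm{RSB}}$ networks of [2] are of this form when their weights obey this bound. Each activation is 1-Lipschitz, analytic in a strip, and exponentially close to an affine function on each tail. Taylor expansion thus approximates it uniformly within $\eta$ by $O(\log1/\eta)$ pieces of degree $O(\log1/\eta)$. This changes the output by at most $(2S2^S)^L\eta$. A choice $\eta=2^{-O(S^2)}$ makes the change at most $N^{-2}$, so $Q$ is within total variation $1/N$ of a field ARNN with $S^{O(L^2)}$ pieces. Theorem 1 and Eq. (6) are stable under this change.

The Proposition and Theorem 1 show that the worst-case width of the H₂ARNN lies between
$$2^{N/2-21\sqrt N-2}\quad\text{and}\quad2^{(N-1)/2},$$
for every fixed total variation error in $[0,1)$ and all large $N$.

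On the checksum model, Theorem 2 gives the following comparison.

| Architecture | First layer | $\mathrm{KL}(Q\Vert P)$ |
|---|---|---|
| Single layer (1L of [2]), suitable weights and order | free | $\le2^{-N}$ |
| H₂ARNN of width $2^{o(N)}$ | fixed | $\ge(1-\delta)N\ln2$ |
| ReLU or sign, $L\log(2S)=o(N)$ | fixed | $\ge(1-\delta)N\ln2$ |
| Smooth, weights bounded as above, $L^2\log S=o(N)$ | fixed | $\ge(1-\delta)N\ln2$ |

## V. Conclusions

With its first layer fixed, the H₂ARNN can be narrowed to the square root of its original width. In the worst case, retraining, reordering and approximation do not improve this exponent. The checksum model shows that the difficulty can be created by the first layer itself: it preserves all the relevant information, but in a form that the networks of Sec. IV cannot use at small size.

These examples do not conflict with the good performance reported for mean-field and sparse systems [2, 3]. They leave open the optimal exponent for polynomially bounded couplings, the case of bounded couplings at fixed temperature, and the width needed by a log-sum-exp layer that reads the spins directly.

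## Supplementary information: proof of Theorem 3

### A. Choice of the instance

For $\alpha\in(0,1)$ and an integer $C\ge6$, let $R=N^C$ and $m=\lfloor\alpha N/\log_2R\rfloor$. Then $N^m\le2^{N/C}$ and $2^{\alpha N}/R\le R^m\le2^{\alpha N}$. Draw the $a_j$ independently and uniformly from $\{1,\dots,R\}^m$. Let $t$ be a most frequent sum, so that $|\mathcal G|\ge2^N(2NR)^{-m}$.

Write $\|\cdot\|$ for the distance to the nearest integer. Fourier transforms are $\hat\mu(\theta)=\sum_s\mu(s)e^{2\pi\mathrm i\,\theta\cdot s}$, and integrals are over $\mathbb T^m=\mathbb R^m/\mathbb Z^m$. For a positive integer $D$, put
$$\Omega=\{\theta:\|D\theta_k\|\le N/R\text{ for all }k\}.$$

**Lemma 2.** *For every $\omega\in(0,1)$ there is $\gamma\in(0,1/4)$ with the following property. Fix any $\alpha$ and $C$ as above, and any $D$ divisible by $1,\dots,\lceil1/\gamma\rceil$. With probability $1-o(1)$, every $\theta\notin\Omega$ has $\|\theta\cdot a_j\|>\gamma$ for all but at most $\omega N$ indices.*

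*Proof.* If $\|D\theta_k\|>N/R$ and $1\le q\le\lceil1/\gamma\rceil$, then $\|q\theta_k\|\ge N/(RD)$. Summing a geometric series gives $|\mathbb Ee^{2\pi\mathrm iq\theta\cdot a_j}|\le D/(2N)$.

The Erdős–Turán inequality [14] says that, for a probability measure $\nu$ on $\mathbb T$, the mass of an arc differs from its length by $O(1/q_0+\sum_{q=1}^{q_0}|\hat\nu(q)|/q)$. With $q_0=\lceil1/\gamma\rceil$, it gives $\Pr(\|\theta\cdot a_j\|\le2\gamma)\le C_0\gamma$ for large $N$, where $C_0$ is absolute.

Take a maximal $\gamma/(mR)$-separated subset of $\mathbb T^m\setminus\Omega$ in the sup norm. It has at most $2^{2N}$ points, and moving to the nearest one changes $\theta\cdot a_j$ by at most $\gamma$. The failure probability is at most $2^{2N}2^N(C_0\gamma)^{\omega N}$, which vanishes for small $\gamma$. ∎

The constants are chosen in the following order.

1. Take $\gamma_0$ from Lemma 2 with $\omega=1/4$, and set $2^{-\alpha}=\cos(\pi\gamma_0)^{1/4}$.
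2. Take $\omega\in(0,1/20]$ with $f(4\omega)\le\alpha/2$, and the corresponding $\gamma$. Set $2^{-c_1}=\cos(\pi\gamma)^\omega$, and take $D$ valid for both applications of the lemma.
3. Set $\tau=\lceil3/\varepsilon^2\rceil$ and $c=c_1/(3\tau)$, and take $C\ge\max(6,\,20\tau/\omega,\,51/c_1)$.

A fixed nonzero $v$ has $\sum_jv_ja_j=0$ with probability at most $R^{-m}$. We can therefore fix an instance that satisfies both conclusions of Lemma 2 and has $\sum_jv_ja_j\ne0$ for every $4\omega$-sparse $v$. Its couplings and fields are $O(N^3R^2)$.

Put $\phi_I(\theta)=\prod_{j\in I}|\cos(\pi\theta\cdot a_j)|$. Outside $\Omega$ we have $\phi_I\le2^{-c_1N}$ if $|I|\ge2\omega N$, and $\phi_I\le R^{-m}$ if $|I|\ge N/2$. Since $\Omega$ has volume $(2N/R)^m$,
$$\frac{2^N}{|\mathcal G|}\int\phi_I\le N^{3m}\qquad\text{for }|I|\ge N/2.\tag{7}$$

### B. A block that coarse information does not predict

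Fix any order and let $z\sim U$. Consider the window of $B=\lfloor\omega N/\tau\rfloor$ consecutive blocks of $\tau$ sites that starts at $i_0=N-\lfloor4\omega N\rfloor+1$. Split the sites before it into sets $I_1,I_2$ with $|I_1|\ge N/2$ and $|I_2|\ge2\omega N$. The set $I_3$ of sites after it also has at least $2\omega N$ elements.

Write the constraint $z\in\mathcal G$ as $\int e^{2\pi\mathrm i\psi\cdot(\sum_ja_jz_j-t)}d\psi$ and sum over the spins outside the window. By Eq. (7), each configuration of the window has probability at most $2^{-\tau B}N^{3m}$.

Let $\ell=R/N^5$. Every $s\in\mathbb Z^m$ is uniquely $r+D(\ell q+u)$, with $r\in\{0,\dots,D-1\}^m$, $q\in\mathbb Z^m$ and $u\in\{0,\dots,\ell-1\}^m$. Put $[s]=r+D\ell q$, and call the level sets of $[s]$ *classes*. At most $N^{7m}$ classes meet $[0,NR]^m$.

Given $[s_{i_0}]$, the window thus has entropy at least $\tau B-10N/C\ge(\tau-1)B$ bits. By the chain rule, some block $Y$, starting at a site $i$, has entropy at least $\tau-1$ given $[s_{i_0}]$ and the earlier blocks. These data determine
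$$s'=[s_{i_0}]+(s_i-s_{i_0}).$$
By Fano's inequality, any guess of $Y$ from $s'$ and independent randomness satisfies
$$\Pr(\text{the guess equals }Y)\le2/\tau.\tag{8}$$

Let $\mu_y(s)=U(s_i=s,\,Y=y)$. The same integral representation gives
$$|\hat\mu_y(\theta)|\le\frac{2^N}{|\mathcal G|}\int\phi_{I_1}(\theta+\psi)\,\phi_{I_2}(\theta+\psi)\,\phi_{I_3}(\psi)\,d\psi.$$
If $\|D\theta_k\|>2N/R$ for some $k$, then $\psi$ or $\theta+\psi$ lies outside $\Omega$. For such $\theta$,
$$|\hat\mu_y(\theta)|\le N^{3m}2^{-c_1N}.\tag{9}$$

### C. Convex cells

Call a finite set $S\subset\mathbb Z^m$ *lattice convex* if $S=\operatorname{conv}(S)\cap\mathbb Z^m$.

**Lemma 3.** *Every lattice convex set can be partitioned into at most $N^{5m}$ sets $S$, each admitting a function $F\ge\mathbf 1_S$ on $\mathbb Z^m$ with*
$$\sum F\le(1+O(1/N))|S|,\qquad\int|\hat F|\le(2N)^m.$$
*Moreover, every point of $\operatorname{supp}F$ is within sup distance $2\operatorname{diam}S$ of every point of $S$.*

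*Proof.* The flatness theorem [15] states that if a convex body in $\mathbb R^d$ misses a full-rank lattice, then some nonzero linear form, integer-valued on the lattice, varies by $O(d^2)$ on the body. I slice recursively, as in Lenstra's algorithm [16].

Translate the current set $S$ so that it contains $0$. Let $\Gamma$ be its convex hull, $d$ the dimension of $\Gamma$, and $\Lambda$ the lattice of integer points in its span. Put $\eta=N^{-2}$. If some translate of $\eta\Gamma$ within the span misses $\Lambda$, the flatness theorem splits $S$ into at most $N^5$ lattice convex slices of lower dimension. The recursion ends with at most $N^{5m}$ sets. For a single point, take $F=\mathbf 1_S$.

For every other final set, the $\Lambda$-translates of $\eta\Gamma$ cover the span. So $\eta\Gamma$ contains a measurable fundamental domain $\Phi$, whose volume we normalize to one. For $x\ge\eta$,
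$$(x-\eta)^d\operatorname{vol}\Gamma\le|x\Gamma\cap\Lambda|\le(x+\eta)^d\operatorname{vol}\Gamma.$$
Indeed, as $v$ ranges over $x\Gamma\cap\Lambda$, the sets $v+\Phi$ are disjoint and lie in $(x+\eta)\Gamma$, while the sets $v-\Phi$ cover $(x-\eta)\Gamma$.

Put $V=2\eta\Gamma\cap\Lambda$ and $S^+=(1+2\eta)\Gamma\cap\Lambda$, and define
$$F(s)=|V|^{-1}\,\#\{v\in V:s+v\in S^+\}.$$
Then $F=1$ on $S$, and $\sum F=|S^+|\le\big(\tfrac{1+3\eta}{1-\eta}\big)^d|S|$. The support lies in $\Gamma+2\eta(\Gamma-\Gamma)$. Cauchy–Schwarz and Parseval give $\int|\hat F|\le(|S^+|/|V|)^{1/2}\le(2N)^m$. ∎

Now run an H₂ARNN of width $K\le2^{cN}$ from the running sum $s_i$, and call its first $\tau$ outputs $\hat Y$. Since no $4\omega$-sparse combination vanishes, $s_i$ has only one completion to the total $t$. Hence
$$\sum_sU(s_i=s)p_i(s)\le\Pr(\hat Y=Y).\tag{10}$$

Absorb the skip connection into the exponents of $\rho^+$. By the Gumbel-max identity, a spin can be sampled from Eq. (1) by adding independent standard Gumbel variables to the $2K$ exponents and returning the label $\pm$ of the largest. Fix these variables, and break ties by index. The values of $s_i$ that produce a given sequence of $\tau$ winners form an intersection of half-spaces.

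Intersect these convex cells with the classes meeting $[0,NR]^m$, and apply Lemma 3 in the coordinate $u$ of each class. This change of coordinates preserves $\int|\hat F|$. We obtain at most $(2K)^\tau N^{12m}$ disjoint sets $S$, on each of which $\hat Y$ has a constant value $y(S)$.

### D. Comparison with a coarse guess

The last step uses a de la Vallée Poussin kernel. Let $\nu=2N/R$ and $\nu'=N^2\nu$. Let $k_1,k_2:\mathbb Z\to\mathbb R$ have Fourier transforms $\mathbf 1_{[-\nu-\nu',\,\nu+\nu']}$ and $\mathbf 1_{[-\nu',\,\nu']}$, and put $k=k_1k_2/(2\nu')$. Then $0\le\hat k\le1$, with $\hat k=1$ on $[-\nu,\nu]$. Cauchy–Schwarz and Parseval give
$$\sum|k|\le\sqrt{1+N^{-2}},\qquad\sum_u|k(u+1)-k(u)|=O(\nu').$$
Since $\ell\nu'=2N^{-2}$, the envelope $k^\#(u)=\max_{|v|\le3\ell}|k(u+v)|$ has sum $1+O(N^{-2})$.

Define $\kappa(Du)=\prod_jk(u_j)$ and $\kappa^\#(Du)=\prod_jk^\#(u_j)$, both zero outside $D\mathbb Z^m$. Then $\sum\kappa^\#=1+O(1/N)$, and $\hat\kappa=1$ wherever Eq. (9) does not apply. For each set $S$ with its function $F$, Parseval therefore yields
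$$\mu_y(S)\le\sum F\mu_y\le\sum F\cdot(\mu_y*|\kappa|)+N^{5m}2^{-c_1N}.$$

Take $x\in\operatorname{supp}F$ and $x'\in S$. The vectors $x-x'$ and $s_i-s'$ lie in $D\mathbb Z^m$, with sup norms at most $2D\ell$ and $D\ell$. Hence $|\kappa(x-s_i)|\le\kappa^\#(x'-s')$. Averaging over $x'\in S$ and using the bound on $\sum F$ gives
$$\sum F\cdot(\mu_y*|\kappa|)\le(1+O(1/N))\,\Pr(Y=y,\ s'+\zeta\in S),$$
where $\zeta$ is independent of $z$, with law proportional to $\kappa^\#$.

Sum over the disjoint sets $S$, with $y=y(S)$. Returning the label of the set that contains $s'+\zeta$ is a guess of the kind bounded in Eq. (8). For every value of the Gumbel variables, then,
$$\Pr(\hat Y=Y)\le(1+O(1/N))\frac2\tau+(2K)^\tau N^{17m}2^{-c_1N}=\frac2\tau+o(1).$$
Equations (3), (4) and (10) give $1-\mathrm{TV}(Q,P)\le\sqrt{2/\tau}+o(1)\le\varepsilon$ for large $N$. ∎
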